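# A sign-change proof of the pointwise error rates for modal regression with covariate measurement error

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a response $Y$ and a covariate $X$ observed with additive error, Zhou and Huang (2016) derived the pointwise error expansion of a deconvolution estimator of the mode of $Y$ given $X=x$. Their setting has a smooth joint density, a known ordinary or super smooth error law, and an estimating equation with a single solution. We prove their theorem in that setting, with the same leading constant and bandwidth condition, by checking the sign of the estimating function at two nonrandom points. Neither an estimated second derivative nor empirical process theory is used. The argument also applies to their local linear estimator. Under one extra bandwidth condition, the expansions hold for every solution near the mode, so that uniqueness can be dropped.

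**MSC:** Primary 62G08; secondary 62G20.

**Keywords:** Chebyshev's inequality, deconvoluting kernel, estimating equation, local mode.

## 1. Introduction

Regression analysis usually summarizes a conditional distribution by its mean or its quantiles. Its local modes are more informative when the distribution is skewed or has several peaks. Kernel estimation of a mode goes back to Parzen (1962), and Chen et al. (2016) obtained error rates for conditional modes when the covariate is observed exactly. Ioannides and Matzner-Løber (2002, 2004) proved consistency and asymptotic normality of a conditional mode estimator when both variables are contaminated. Zhou and Huang (2016), hereafter ZH, proposed a local constant and a local linear estimator for a contaminated covariate. Their main result, Theorem 3.1, splits the pointwise error of the first estimator into an explicit bias and a stochastic term. Their Theorem 3.4 does the same for the second.

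The proofs of Chen et al. and of ZH apply the mean value theorem to the estimated score. This puts an estimated second derivative, evaluated at a random point, in a denominator. That derivative must then be shown to be uniformly consistent, which is done through a VC-type condition and the empirical process bounds of Giné and Guillou (2002) and Einmahl and Mason (2005). ZH also import asymptotic formulas for deconvoluting kernels from Delaigle et al. (2009).

We expand only the *expected* score, which is nonrandom. It is positive slightly to the left of an explicit point and negative slightly to the right. By Chebyshev's inequality the estimated score has the same two signs with high probability, and so it vanishes in between. This needs only a mean and an upper bound on a variance. The device is the one Cramér (1946, Section 33.3) used to find a consistent root of the likelihood equation, and it is standard in M-estimation (Huber, 1964; van der Vaart, 1998, Lemma 5.10). In density deconvolution, Schmidt-Hieber et al. (2013) locate zeros of derivatives by simultaneous multiscale tests of sign. Our observation is that two points, centred at the biased target, give the whole of ZH's expansion.

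Section 2 recalls the estimators, Section 3 gives the results, and Section 4 discusses their scope. The complete proof of ZH's main theorem consists of the paragraph following Lemma 3.1 and the short Appendices B–D. Appendices E–G contain extensions.

## 2. Nonparametric estimation of local modes

### 2.1. Data and error model

Let $(X_j,Y_j,U_j)$, $j=1,\dots,n$, be independent copies of $(X,Y,U)$, where $(X,Y)$ has density $p$ and is independent of $U$. One observes $Y_j$ and $W_j=X_j+U_j$. The characteristic function $\phi_U$ is known, and $f_X$ is the density of $X$. Subscripts on $p$ denote partial derivatives.

Fix $x$ and a mode $y_M=y_M(x)$, that is, a point with
$$p_y(x,y_M)=0,\qquad \lambda:=-p_{yy}(x,y_M)>0.$$
There may be other modes at the same $x$, and the results apply to each of them.

### 2.2. Local constant estimator

Let $K_1$ be a kernel with Fourier transform $\phi_{K_1}$ and second moment $\mu_2=\int s^2K_1(s)\,ds$. As in ZH, $K_2$ is the standard normal density. For nonrandom bandwidths $h_1,h_2$ and $\ell=0,1,2$, put
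$$K_{U,\ell}(v)=\frac{i^{-\ell}}{2\pi}\int e^{-ivs}\psi_\ell(s)\,ds,\qquad \psi_\ell(s)=\frac{\phi_{K_1}^{(\ell)}(s)}{\phi_U(s/h_1)},$$
$$\hat S_\ell=\frac1{nh_1}\sum_{j=1}^nK_{U,\ell}\Big(\frac{W_j-x}{h_1}\Big),\qquad 
\hat T_\ell(y)=\frac1{nh_1h_2}\sum_{j=1}^nK_{U,\ell}\Big(\frac{W_j-x}{h_1}\Big)K_2\Big(\frac{Y_j-y}{h_2}\Big).$$
The joint density is estimated by $\hat p(x,y)=\hat T_0(y)$. The local constant mode estimator $\hat y_{M0}$ solves
$$\hat p_y(x,y)=0.\tag{2.1}$$

### 2.3. Local linear estimator

The conditional density is estimated by $\hat p(y|x)=\{\hat S_2\hat T_0(y)-\hat S_1\hat T_1(y)\}/(\hat S_0\hat S_2-\hat S_1^2)$. The local linear mode estimator $\hat y_{M1}$ solves
$$\hat S_2\hat T_0'(y)-\hat S_1\hat T_1'(y)=0.\tag{2.2}$$

For their asymptotic results, ZH assume that each equation has a single solution (see the end of their Section 2.3). We cover that case and two others.

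## 3. Asymptotic properties

### 3.1. Preliminary

Conditions (A1)–(A5) are listed in Appendix A, where they are compared with those of ZH. The letters $c$ and $C$ denote positive constants that may change from line to line, and $n$ is always taken large. From the usual definitions of the two error classes we need only the lower bounds.

**Definition 3.1.** The error $U$ is *ordinary smooth* of order $b>0$ if $|\phi_U(t)|\ge c|t|^{-b}$ for large $|t|$. In this case put $A_n=h_1^{-b}$.

**Definition 3.2.** The error $U$ is *super smooth* of order $b>0$ if $|\phi_U(t)|\ge c|t|^{b_0}\exp(-|t|^b/d_2)$ for large $|t|$, where $d_2>0$. In this case put $A_n=h_1^{b_2}\exp(h_1^{-b}/d_2)$, with $b_2=b_0I(b_0<1/2)$.

Let $h=(h_1^2+h_2^2)^{1/2}$, and define
$$\sigma_n=\frac{A_n}{\sqrt{nh_1h_2^3}},\qquad \kappa_n=h+\int s^2\min(1,h_1|s|)\,|K_1(s)|\,ds,\qquad \epsilon_n=h^2\kappa_n.$$
Throughout we assume the bandwidth condition of ZH's Theorem 3.1, namely
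$$h\to0,\qquad \sigma_n\to0.\tag{3.1}$$
Under (A3), dominated convergence gives $\epsilon_n=o(h^2)$. If $\int|s|^3|K_1(s)|\,ds<\infty$, then $\epsilon_n=O(h^3)$. We write $R_n=O(a_n)+O_P(b_n)$ when $(|R_n|-Ca_n)_+=O_P(b_n)$ for some constant $C$.

Consider an estimating function $\hat G=G+Z$, where $G$ is nonrandom and both $G$ and $Z$ are continuously differentiable in $y$. Suppose that, uniformly in $y$,
$$G(y)=p_y(x,y)+B+O(\epsilon_n+h^2|y-y_M|),\qquad E\{Z^2(y)\}=O(\sigma_n^2),\tag{3.2}$$
for a nonrandom number $B=O(h^2)$. Put $m=y_M+B/\lambda$. We treat a zero $\hat y$ of $\hat G$ in any one of three situations.

- **(S1)** With probability tending to one, some fixed neighbourhood of $y_M$ contains no zero other than $\hat y$.
- **(S2)** $\hat y$ is a zero nearest to $m$.
- **(S3)** $\sigma_n=O(h_2)$, and $\hat y$ is any zero in a fixed compact interval $J$ that has $y_M$ in its interior and contains no other zero of $p_y(x,\cdot)$.

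ZH's single-solution assumption is a special case of (S1). Situation (S2) shows that a solution with the stated expansion exists without any uniqueness assumption. In (S3) the choice among the zeros in $J$ may depend on the data in any way.

**Lemma 3.1.** *Assume (A1), (A3), (3.1) and (3.2). In situation (S3), assume also that $\sup_yE\{Z'(y)^2\}=O(\sigma_n^2/h_2^2)$. Then each fixed neighbourhood of $y_M$ contains a zero of $\hat G$ with probability tending to one, and in each of (S1)–(S3),*
$$\hat y-y_M=B/\lambda+O(\epsilon_n)+O_P(\sigma_n).$$

*Proof.* Taylor's formula gives $p_y(x,m+u)=-B-\lambda u+O(h^4+u^2)$. Since $h^2|u|\le h^4+u^2$ and $h^4\le\epsilon_n$, (3.2) yields $G(m+u)=-\lambda u+O(\epsilon_n+u^2)$. Hence there are constants $C_0,\delta>0$ such that
$$G(m+u)/u\le-\lambda/2\qquad\text{whenever } C_0\epsilon_n\le|u|\le\delta.\tag{3.3}$$
Fix $L\ge1$ and put $t=C_0\epsilon_n+L\sigma_n$, which tends to zero. By (3.3),
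$$\hat G(m-t)>0>\hat G(m+t)\tag{3.4}$$
unless $|Z|\ge\lambda t/2$ at one of the two points $m\pm t$. By Chebyshev's inequality this exception has probability at most $C\sigma_n^2/t^2\le C/L^2$, with $C$ independent of $L$. When (3.4) holds, $\hat G$ has a zero in $(m-t,m+t)$. As $L$ is arbitrary, this proves the existence statement and the expansion in situations (S1) and (S2). Situation (S3) is treated in Appendix G. ∎

The signs in (3.4) also place a local *maximizer* of any antiderivative of $\hat G$ in $(m-t,m+t)$. So the conclusion under (S1) is unchanged if only local maximizers are counted as estimated modes.

### 3.2. Convergence rates for $\hat y_{M0}$

Put
$$B_0=\tfrac12\{p_{xxy}(x,y_M)\mu_2h_1^2+p_{yyy}(x,y_M)h_2^2\}.$$
The next two lemmas are proved in Appendices C and D.

**Lemma 3.2.** *Under (A1)–(A4) with $\ell=0$, uniformly in $y$,*
$$E\hat p_y(x,y)=p_y(x,y)+B_0+O(\epsilon_n+h^2|y-y_M|).$$

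**Lemma 3.3.** *Under the same conditions, $\operatorname{Var}\hat p_y(x,y)\le C\sigma_n^2$ and $\operatorname{Var}\hat p_{yy}(x,y)\le C\sigma_n^2/h_2^2$ for all $(x,y)$.*

The second variance bound is needed only for (S3). Applying Lemma 3.1 with $G=E\hat p_y(x,\cdot)$ and $Z=\hat p_y(x,\cdot)-G$ proves the main theorem.

**Theorem 3.1.** *Assume (3.1) and (A1)–(A4) with $\ell=0$. Let $\hat y_{M0}$ solve (2.1), in any of the situations (S1)–(S3) with $B=B_0$. Then*
$$\hat y_{M0}-y_M=B_0/\lambda+O(\epsilon_n)+O_P(\sigma_n).$$
*In particular,*
$$|\hat y_{M0}-y_M|=\frac{|p_{xxy}(x,y_M)\mu_2h_1^2+p_{yyy}(x,y_M)h_2^2|}{-2p_{yy}(x,y_M)}+O_P(\sigma_n)+o(h_1^2+h_2^2),\tag{3.5}$$
*where, for ordinary smooth and super smooth $U$ respectively,*
$$\sigma_n=\frac1{\sqrt{nh_1^{1+2b}h_2^3}}\qquad\text{and}\qquad \sigma_n=\frac{\exp(h_1^{-b}/d_2)}{\sqrt{nh_1^{1-2b_2}h_2^3}}.$$

In situation (S1), formula (3.5) gives both assertions of ZH's Theorem 3.1.

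The same two signs give integrated and uniform rates once Chebyshev's inequality is replaced by Bernstein's. The proof is in Appendix E.

**Theorem 3.2.** *Assume (3.1) and (A1)–(A3), and let $\phi_{K_1}$ vanish outside $[-1,1]$. On a compact interval $\mathscr X_0$, let $y_M(x)$ be a bounded measurable choice of mode with $-p_{yy}\{x,y_M(x)\}\ge\lambda_2>0$. Let $d_n(x)$ be the distance from $y_M(x)$ to the solution set of (2.1), capped at an arbitrary fixed $D>0$. Then*
$$E\int_{\mathscr X_0}d_n^2(x)\,dx=O(h^4+\sigma_n^2),\qquad \sup_{x\in\mathscr X_0}d_n(x)=O(h^2)+O_P\big(\sigma_n\sqrt{\log n}\big).$$
*If $\sigma_n^2\log n\to0$, the second statement also holds without the cap.*

These are the rates of ZH's Theorems 3.2 and 3.3, with two differences in the statements. First, we work on a compact range and cap the error. Without a cap or a tail condition the mean squared error can be infinite, as Grund and Hall (1995) showed for density modes. Appendix E gives an example in the present model. Second, ZH's uniform rate for super smooth errors has $\exp(h_1^{-b}/d_2)$ under the square root, whereas their variance bound has $\exp(2h_1^{-b}/d_2)$. We take the former to be a misprint and prove only the version with the factor 2.

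### 3.3. Convergence rates for $\hat y_{M1}$

Equation (2.2) is (2.1) perturbed by a small multiple of $\hat T_1'$, and the multiplier does not depend on $y$. Lemma 3.1 therefore applies again, now with
$$B_1=B_0-\mu_2h_1^2\,p_{xy}(x,y_M)f_X'(x)/f_X(x).$$
Its hypotheses are checked in Appendix F.

**Theorem 3.3.** *Assume (3.1) and (A1)–(A5), with $\ell=0,1,2$ in (A4). Let $\hat y_{M1}$ solve (2.2), in any of the situations (S1)–(S3) with $B=B_1$. Then*
$$\hat y_{M1}-y_M=B_1/\lambda+O(\epsilon_n)+O_P(\sigma_n).$$

Since $p_y(x,y_M)=0$, we have $p_{xy}(y_M|x)=p_{xy}(x,y_M)/f_X(x)$. Also $\lambda=-f_X(x)p_{yy}(y_M|x)$. Thus $|B_1|/\lambda$ is the leading term in ZH's Theorem 3.4.

Their remainder comes from integrating a fourth-order Taylor remainder against $K_1$, which presupposes $\int|s|^3|K_1(s)|\,ds<\infty$. Under this moment condition $\epsilon_n=O(h_1^3+h_2^3)$. That implies their remainder $O(h_1^4/h_2+h_2^3)$, because $h_1^3\le\max(h_1^4/h_2,h_2^3)$. In place of their restriction $\sigma_n=O(h_1^4/h_2+h_2^3)$ we use only (3.1).

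## 4. Discussion

The proof of (3.5) under ZH's assumption uses Taylor's formula, Fourier inversion, Plancherel's identity, Chebyshev's inequality and the intermediate value theorem. It takes no supremum of a random function, and consistency comes out of the same step as the rate. The two error classes differ in only one inequality, (B.1) below.

Avoiding $\hat p_{yy}$ also matters for the range of bandwidths. Its variance bound $\sigma_n^2/h_2^2$ need not tend to zero under (3.1). For this reason Chen et al. (2016), with one error-free covariate and a common bandwidth $h$, assume $nh^6/\log n\to\infty$. Situations (S1) and (S2) need no such condition, and (S3) needs that variance only to stay bounded. The bandwidths $h_1\asymp h_2\asymp n^{-1/(2b+8)}$, which ZH find optimal for ordinary smooth errors, satisfy $\sigma_n=O(h_2)$.

When $\sigma_n/h_2$ is unbounded, the estimating equation may have many solutions near the mode, and we make no claim about an arbitrary one of them. Such additional zeros of kernel estimates are studied by Riedel (1997). We also make no claim about solutions far out in the tails of $Y$.

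## Appendix A: Technical conditions

- **(A1)** The density $p$ is four times continuously differentiable on $\mathbb R^2$, and $p$ and these derivatives are bounded.
- **(A2)** $\phi_U$ is even and has no zeros, and $U$ is ordinary smooth or super smooth.
- **(A3)** $K_1$ is even, $\int K_1=1$, and $\int(1+s^2)|K_1(s)|\,ds<\infty$.
- **(A4)** For ordinary smooth $U$, the function $(1+|s|)^b\phi_{K_1}^{(\ell)}(s)$ lies in $L^1\cap L^2$ for the indicated $\ell$. For super smooth $U$, $\phi_{K_1}$ vanishes outside $[-1,1]$.
- **(A5)** $\mu_2\ne0$, $f_X(x)>0$, and $f_X,f_X',f_X''$ exist and are bounded.

Condition (A1) is ZH's (CP1). Condition (A2) consists of their two error classes and their (CU1), which makes the estimators well defined and real. Condition (A3) is their (CK1) together with the existence of $\mu_2$.

By (A3), $\phi_{K_1}^{(\ell)}$ is bounded for $\ell\le2$, so (A4) follows from their support condition (CK6). Their Theorem 3.1 relies on (CK6) for both error classes (see their Lemma 3.2 and Appendix A). Their VC condition (CK9) and their conditions on $\phi_U'$ are not used here.

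Condition (A5) concerns only the local linear estimator. It is their (CX1) together with invertibility of the kernel moment matrix. For that estimator with ordinary smooth errors, ZH do not impose (CK6). The $L^1$ part of (A4) is then their (CK3). The $L^2$ part says that the constants $\int|s|^{2b}|\phi_{K_1}^{(\ell)}|^2$ are finite, as is implicit in the variance formulas they take from Delaigle et al. (2009).

## Appendix B: Two facts about deconvoluting kernels

Both facts are standard (Stefanski and Carroll, 1990; Fan, 1991; Delaigle et al., 2009), and we include their proofs. The first is
$$\|\psi_\ell\|_1+\|\psi_\ell\|_2\le CA_n,\qquad\text{and hence}\qquad \|K_{U,\ell}\|_\infty+\|K_{U,\ell}\|_2\le CA_n,\tag{B.1}$$
where the $L^2$ bound on $K_{U,\ell}$ follows by Plancherel's identity.

To prove it, note that $1/\phi_U$ is bounded on compact sets. For ordinary smooth $U$ this gives $1/|\phi_U(s/h_1)|\le Ch_1^{-b}(1+|s|)^b$ for all $s$. For super smooth $U$, the function $t^{-b_0}\exp(t^b/d_2)$ eventually increases to infinity, and $b_0\ge b_2$. Hence, for $|s|\le1$,
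$$1/|\phi_U(s/h_1)|\le Ch_1^{b_0}\exp(h_1^{-b}/d_2)\le CA_n.$$
In both cases (B.1) follows from (A3) and (A4).

The second fact is that, with $V=(X-x)/h_1$,
$$E\Big\{K_{U,\ell}\Big(\frac{W-x}{h_1}\Big)\,\Big|\,X,Y\Big\}=\frac{i^{-\ell}}{2\pi}\int e^{-iVs}\phi_{K_1}^{(\ell)}(s)\,ds=V^\ell K_1(V)\quad\text{a.s.}\tag{B.2}$$
The first equality is Fubini's theorem with $Ee^{-isU/h_1}=\phi_U(s/h_1)$. The second is Fourier inversion.

## Appendix C: Bias of $\hat p_y(x,y)$

By (B.2), $E\hat T_\ell(y)=\iint s^\ell K_1(s)K_2(t)\,p(x+h_1s,y+h_2t)\,ds\,dt$. Both $p_y$ and the derivatives of the summands of $\hat T_\ell$ are bounded, so we may differentiate in $y$ to get
$$E\hat T_\ell'(y)=\iint s^\ell K_1(s)K_2(t)\,p_y(x+h_1s,y+h_2t)\,ds\,dt.\tag{C.1}$$

Take $\ell=0$ and expand $p_y(x+u,y+v)$ to second order about $(x,y)$. By (A1), the remainder is at most $C\min(r^2,r^3)$ in absolute value, where $r=\max(|u|,|v|)$. This is at most $C\{u^2\min(1,|u|)+|v|^3\}$, so the remainder contributes $O(\epsilon_n)$ to (C.1). The linear and mixed terms integrate to zero because both kernels are even. Thus, uniformly in $(x,y)$,
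$$E\hat p_y(x,y)=p_y(x,y)+\tfrac12\{p_{xxy}(x,y)\mu_2h_1^2+p_{yyy}(x,y)h_2^2\}+O(\epsilon_n).\tag{C.2}$$
Replacing $y$ by $y_M$ inside the braces costs $O(h^2|y-y_M|)$. This proves Lemma 3.2. ∎

## Appendix D: Variance of $\hat p_y(x,y)$

The density of $(W,Y)$ at $(w,y)$ is $Ep(w-U,y)\le\|p\|_\infty$. Bound the variance of each summand by its second moment, change variables, and apply (B.1). For $k=1,2$ this gives
$$\operatorname{Var}\hat T_\ell^{(k)}(y)\le\frac{\|p\|_\infty\,\|K_{U,\ell}\|_2^2\,\|K_2^{(k)}\|_2^2}{nh_1h_2^{1+2k}}\le C\sigma_n^2h_2^{2-2k}.\tag{D.1}$$
The case $\ell=0$ is Lemma 3.3. ∎

## Appendix E: Integrated and uniform errors of $\hat y_{M0}$

We use Bernstein's inequality in the following form (van der Vaart and Wellner, 1996, Lemma 2.2.9). If $Z$ is a sum of independent centred variables, each bounded by $M$ in absolute value, then
$$P(|Z|\ge v)\le2\exp\{-v^2/(2\operatorname{Var}Z+2Mv/3)\}.$$

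*Proof of Theorem 3.2.* Let $Z=\hat p_y-E\hat p_y$. By (B.1), its summands are bounded by $CA_n/(nh_1h_2^2)=C\sigma_n^2h_2/A_n\le C\sigma_n^2$. Together with (D.1) this gives, for all $(x,y)$,
$$P\{|Z(x,y)|\ge v\}\le2\exp(-c_1v^2/\sigma_n^2),\qquad 0<v\le1,\tag{E.1}$$
with a constant $c_1>0$.

By (C.2), $E\hat p_y=p_y+O(h^2)$ uniformly. So there are constants $C_1$ and $0<\delta\le\min(D,1/\lambda_2)$ such that $E\hat p_y\{x,y_M(x)+u\}/u\le-\lambda_2/2$ whenever $x\in\mathscr X_0$ and $C_1h^2\le|u|\le\delta$. As in (3.4), for $C_1h^2\le t\le\delta$,
$$d_n(x)>t\quad\Longrightarrow\quad\max_\pm|Z\{x,y_M(x)\pm t\}|\ge\lambda_2t/2.\tag{E.2}$$
Since $d_n\le(D/\delta)\min(d_n,\delta)$, (E.1) and (E.2) give
$$Ed_n^2(x)\le C\int_0^\delta t\,P\{d_n(x)>t\}\,dt\le Ch^4+C\int_0^\infty te^{-ct^2/\sigma_n^2}\,dt\le C(h^4+\sigma_n^2).$$
Integrating over $\mathscr X_0$ proves the first assertion.

For the second, put $v=\sigma_n(7\log n/c_1)^{1/2}$ and $t=C_1h^2+4v/\lambda_2$. If $t>\delta$, then $\sup_xd_n(x)\le D\le Dt/\delta$, which suffices. Suppose then that $t\le\delta$, so that $v\le1$.

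Let $R$ be a fixed rectangle containing all points $(x,y_M(x)+u)$ with $x\in\mathscr X_0$ and $|u|\le\delta$. Since $\psi_0$ vanishes outside $[-1,1]$, (B.1) gives $\|K_{U,0}'\|_\infty\le CA_n$. The gradient of $Z$ is therefore bounded by
$$CA_n/(h_1^2h_2^3)\le C(n\sigma_n^2)^2\le Cn^2.$$
Apply (E.1) at the $O(n^6)$ points of a grid of mesh $n^{-3}$ in $R$. With probability $1-O(1/n)$,
$$\sup_R|Z|\le v+C/n<2v\le\lambda_2t/2,$$
where we used $\sigma_n\ge n^{-1/2}$. On this event (E.2) gives $\sup_xd_n(x)\le t$. If $\sigma_n^2\log n\to0$, then $t\to0$, and the cap is inactive on this event. ∎

*An infinite mean squared error without the cap.* Let $X$ be standard normal and independent of $Y$, and let $Y$ have density proportional to $(e+y^2)^{-1/2}\{\log(e+y^2)\}^{-2}$. Take $\phi_{K_1}\ge0$. Since (A2) forces $\phi_U>0$, we have $K_{U,0}(0)>0$. So all the weights $K_{U,0}\{(W_j-x)/h_1\}$ are positive on an event that has positive probability and is independent of the responses. On that event every solution of (2.1) is at least $\min_jY_j$. As $P(\min_jY_j>t)\asymp(\log t)^{-n}$ for $t\to\infty$, the uncapped squared error has infinite mean for every $n$ and $x$.

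## Appendix F: Bias and variance for the local linear equation

Suppose that $f,f',f''$ are bounded. Then
$$|f(x+u)-f(x)|\le C\min(1,|u|),\qquad |f(x+u)-f(x)-uf'(x)|\le C|u|\min(1,|u|).$$
Consequently
$$\int s^2K_1(s)f(x+h_1s)\,ds=\mu_2f(x)+O(\kappa_n),\qquad \int sK_1(s)f(x+h_1s)\,ds=h_1\{\mu_2f'(x)+O(\kappa_n)\}.$$
With $f=f_X$, these two integrals are $E\hat S_2$ and $E\hat S_1$, by (B.2). We also apply the second formula to $f=p_y(\cdot,y+h_2t)$ in (C.1), using that $p_{xy}$ is Lipschitz and $h_2\le\kappa_n$. Uniformly in $y$, we obtain
$$\rho:=\frac{E\hat S_1}{E\hat S_2}=h_1\Big\{\frac{f_X'(x)}{f_X(x)}+O(\kappa_n)\Big\},\qquad E\hat T_1'(y)=h_1\{\mu_2p_{xy}(x,y)+O(\kappa_n)\}.$$
Together with Lemma 3.2, this shows that $G=E\hat T_0'-\rho E\hat T_1'$ satisfies the first half of (3.2) with $B=B_1$.

The density of $W$ is bounded by $\|f_X\|_\infty$. As in (D.1), it follows that $\operatorname{Var}\hat S_\ell\le CA_n^2/(nh_1)\le C\sigma_n^2$. Hence the event
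$$\Omega=\big\{|\hat S_1|\le\tfrac12|\mu_2|f_X(x)\le|\hat S_2|\big\}$$
has probability tending to one. Put $Z=0$ off $\Omega$, and on $\Omega$ put
$$Z=(\hat T_0'-E\hat T_0')-\frac{\hat S_1}{\hat S_2}(\hat T_1'-E\hat T_1')-\frac{E\hat T_1'}{\hat S_2}(\hat S_1-\rho\hat S_2).$$
On $\Omega$ we have $G+Z=\hat T_0'-(\hat S_1/\hat S_2)\hat T_1'$, whose zeros are exactly the solutions of (2.2).

In the definition of $Z$, each of the three parentheses has mean zero and variance $O(\sigma_n^2)$, and its coefficient is bounded on $\Omega$. Thus $EZ^2(y)\le C\sigma_n^2$. Differentiating (C.1) shows that $E\hat T_1''$ is bounded, so (D.1) gives $EZ'(y)^2\le C\sigma_n^2/h_2^2$ in the same way. Lemma 3.1 now proves Theorem 3.3. ∎

## Appendix G: Lemma 3.1 for an arbitrary solution near the mode

Assume (S3), and keep $t=C_0\epsilon_n+L\sigma_n$ and $\delta$ from the proof of Lemma 3.1. On $J$, the function $G$ converges uniformly to $p_y(x,\cdot)$, which is bounded away from zero on $\{y\in J:|y-y_M|\ge\delta/2\}$. Since $m\to y_M$ and $J$ is bounded, this and (3.3) give
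$$|G(m+u)|\ge c|u|\qquad\text{whenever } m+u\in J\text{ and }|u|\ge t.$$
A zero of $\hat G$ at such a point therefore forces $Z^2(m+u)/u^2\ge c^2$.

Let $z(u)$ denote either $Z(m+u)$ or $Z(m-u)$. For $u>0$ we have $(z^2/u^2)'\le2|zz'|/u^2$. Integrating, as in the proof of the one-dimensional Sobolev inequality, gives
$$\sup_{u\ge t}\frac{z^2(u)}{u^2}\le\frac{z^2(t)}{t^2}+\int_t^\infty\frac{2|z(u)z'(u)|}{u^2}\,du.$$
By the Cauchy–Schwarz inequality, $E|zz'|\le C\sigma_n^2/h_2\le C\sigma_n$. So the right-hand side has mean at most $C(\sigma_n^2/t^2+\sigma_n/t)\le C/L$. By Markov's inequality, every zero of $\hat G$ in $J$ lies in $(m-t,m+t)$ with probability at least $1-C/L$. As $L$ is arbitrary, this proves the lemma in situation (S3). ∎

## References

Chen, Y.-C., Genovese, C. R., Tibshirani, R. J. and Wasserman, L. (2016). Nonparametric modal regression. *Ann. Statist.* **44** 489–514.

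Cramér, H. (1946). *Mathematical Methods of Statistics.* Princeton University Press.

Delaigle, A., Fan, J. and Carroll, R. J. (2009). A design-adaptive local polynomial estimator for the errors-in-variables problem. *J. Amer. Statist. Assoc.* **104** 348–359.

Einmahl, U. and Mason, D. M. (2005). Uniform in bandwidth consistency of kernel-type function estimators. *Ann. Statist.* **33** 1380–1403.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* **19** 1257–1272.

Giné, E. and Guillou, A. (2002). Rates of strong uniform consistency for multivariate kernel density estimators. *Ann. Inst. H. Poincaré Probab. Statist.* **38** 907–921.

Grund, B. and Hall, P. (1995). On the minimisation of $L^p$ error in mode estimation. *Ann. Statist.* **23** 2264–2284.

Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35** 73–101.

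Ioannides, D. and Matzner-Løber, E. (2002). Nonparametric estimation of the conditional mode with errors-in-variables: strong consistency for mixing processes. *J. Nonparametr. Stat.* **14** 341–352.

Ioannides, D. and Matzner-Løber, E. (2004). A note on asymptotic normality of convergent estimates of the conditional mode with errors-in-variables. *J. Nonparametr. Stat.* **16** 515–524.

Parzen, E. (1962). On estimation of a probability density function and mode. *Ann. Math. Statist.* **33** 1065–1076.

Riedel, K. S. (1997). Improved asymptotics for zeros of kernel estimates via a reformulation of the Leadbetter–Cryer integral. *Statist. Probab. Lett.* **32** 351–356. arXiv:1803.03896.

Schmidt-Hieber, J., Munk, A. and Dümbgen, L. (2013). Multiscale methods for shape constraints in deconvolution: confidence statements for qualitative features. *Ann. Statist.* **41** 1299–1328.

Stefanski, L. A. and Carroll, R. J. (1990). Deconvoluting kernel density estimators. *Statistics* **21** 169–184.

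van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.

Zhou, H. and Huang, X. (2016). Nonparametric modal regression in the presence of measurement error. *Electron. J. Stat.* **10** 3579–3620. arXiv:1610.08860.
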